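\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\loc}{\mathtt{loc}}
\newcommand{\own}{\mathit{own}}
\newcommand{\val}{\mathit{val}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\newv}{\mathit{new}}
\newcommand{\emp}{\mathit{emp}}
\newcommand{\sw}{\curlywedge}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\hp}{\mathfrak{h}}
\newcommand{\fwd}{\mathtt{fwd}}
\newcommand{\bwd}{\mathtt{bwd}}
\newcommand{\tll}{\mathtt{tll}}

\title{Polynomial-Time Entailment in Separation Logic for a Class of
Bounded-Arity Predicates Allocating Several Parameters}
\author{Claude}
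\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenim and Peltier proved that entailment between quantifier-free symbolic heaps is decidable in polynomial time for $\loc$-deterministic $\mathtt{P}$-rules, if both the arity of the predicates and the number of record fields are bounded. Their predicates allocate only their first parameter. We extend this theorem in three directions at once: predicates may allocate several parameters, as nonempty doubly-linked list segments do; the rules of the antecedent may be nondeterministic; and records may have any number of fields.

We assume that the arity is bounded and that every rule allocates exactly one cell and is established for locations. The rules of the antecedent must be connected, allocate a fixed set of parameters, and have restricted pure constraints. The rules of the consequent must be deterministic, read their existential variables from the allocated cell, and contain no disequation between data. We also bound the number of \emph{hidden} variables, which is zero in the earlier fragment. Without this last bound, the problem is co-NP-complete for every arity bound of at least $7$.
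\end{abstract}

\section{Introduction}

Separation Logic \cite{IO01,Rey02} describes memory by means of points-to atoms $x\mapsto(y_1,\dots,y_k)$ and of a connective $*$ that joins assertions about disjoint parts of the heap. Unbounded structures are specified by predicates that the user defines with inductive rules, and verification conditions then become entailments between \emph{symbolic heaps}. Entailment is undecidable for unrestricted rules \cite{AGHKO14}. For progressing, connected and established rules it is decidable \cite{IRS13} and 2-\textsc{ExpTime}-complete \cite{EIP20,EIP21,MPZ23}, and decidability has recently been extended to overlaid structures \cite{BPPS26}. A subclass in which all pointers are local to a spanning tree is \textsc{ExpTime}-complete \cite{IRV14}.

Few polynomial cases are known. Cook et al.\ \cite{CHOPW11} treat singly-linked list segments. Chen, Song and Wu \cite{CSW17} extend their result to a compositional predicate with one source parameter, and show that satisfiability becomes intractable for possibly empty doubly-linked list segments. Le and Le \cite{LL23} give a cyclic proof system for a class of compositional predicates, for which they report a polynomial bound.

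The closest work is that of Echenim and Peltier \cite{EP25}, who allow any number of mutually recursive, non-compositional predicates. They prove that entailment is in \textsc{PTime} for \emph{$\loc$-deterministic $\mathtt{P}$-rules} with bounded arity and a bounded number of record fields. They single out one limitation of this fragment: a predicate can allocate no parameter other than its first.

In this paper we lift that limitation on both sides of the entailment. We also remove the bound on record fields, and we require determinism only in the consequent. The new class consists of the \emph{well-owned} sequents of Definition~\ref{def:class}, in which each predicate declares the parameters that it allocates, or \emph{owns}. A variable is \emph{hidden} if it occurs in the spatial part of the consequent without being owned there, and is owned by an atom of the antecedent that owns several variables. Our main result (Theorem~\ref{thm:main}) is as follows.

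\begin{quote}
\emph{For all fixed $\kappa$ and $\eta$, validity is in \textsc{PTime} for well-owned sequents with predicates of arity at most $\kappa$ and with at most $\eta$ hidden variables.}
\end{quote}

The rules are part of the input, and the numbers of atoms and of variables are unbounded. The case $\eta=0$ already contains the fragment of \cite{EP25}. The class is incomparable with those of \cite{CHOPW11,CSW17,LL23}, which allow empty base cases.

To illustrate what becomes tractable, consider nonempty doubly-linked list segments from $x$ to $z$, defined from either end:
\[
\begin{array}{lcl}
\fwd(x,y,z,u)&\Leftarrow&(x\mapsto(y,x')*\fwd(x',x,z,u))\sw x\not\approx z\\
\fwd(x,y,z,u)&\Leftarrow&x\mapsto(y,u)\sw x\approx z\\
\bwd(z,u,x,y)&\Leftarrow&(z\mapsto(z',u)*\bwd(z',z,x,y))\sw z\not\approx x\\
\bwd(z,u,x,y)&\Leftarrow&z\mapsto(y,u)\sw z\approx x.
\end{array}
\]
The first predicate is the example given in \cite{EP25} of what $\mathtt P$-rules cannot define. Here both predicates may occur on either side, as in
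\begin{equation}\label{eq:example}
\fwd(x,y,z,u)*\fwd(u,z,v,w)\vdash\bwd(v,w,x,y).
\end{equation}
Trees with linked leaves may occur in the antecedent, but not in the consequent, because $m$ is not stored in the allocated cell:
\[
\tll(x,l,r)\Leftarrow x\mapsto(r)\sw x\approx l,\qquad
\tll(x,l,r)\Leftarrow x\mapsto(a,b)*\tll(a,l,m)*\tll(b,m,r).
\]

The calculus of \cite{EP25} relies on the fact that an atom of the antecedent never has to be divided between two atoms of the consequent. This fails in our class. Moreover, the two sides may traverse a structure in different orders, as in \eqref{eq:example}. We therefore regard the consequent as a deterministic program that must visit each cell exactly once. Each call of this program is summarized by a bounded part of the unfolding tree of the antecedent. An exchange argument shows that, for a valid entailment, the summary determines whether the call succeeds and whether it covers a given cell. A summary may have exponentially many transitions, and we verify them together by counting.

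Several ingredients come from earlier work. The logic, the notion of determinism, and the idea that only aliasing among the arguments of a right-hand atom matters are taken from \cite{EP25}. Top-down evaluation of deterministic, ``constructively valued'' rules is used for model checking in \cite{BGKR16}. Unfolding trees appear in \cite{IRS13}, and partial unfoldings with holes in \cite{EIP21,MPZ23}. A restriction on equations similar to ours, and the comparison of forward and backward lists, appear in \cite{IRV14}. Specializing predicates to patterns of arguments, and the facts on polynomials and counting that we use, are standard.

Section~\ref{sec:def} defines the class, and Section~\ref{sec:lower} gives lower bounds that motivate its conditions. Section~\ref{sec:proc} describes the procedure. Section~\ref{sec:prop} proves its soundness, completeness and complexity, and Section~\ref{sec:conc} concludes.

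\section{Definitions}\label{sec:def}

\subsection{Syntax}

We work in the many-sorted logic of \cite{EP25}. One sort, $\loc$, is that of locations, and the others are \emph{data} sorts. Each sort has a countably infinite set of variables. The set of constants is finite, is part of the input, and contains no constant of sort $\loc$. A \emph{term} is a variable or a constant. A \emph{pure formula} is a conjunction of equations $u\approx v$ and disequations $u\not\approx v$ between terms of the same sort, taken up to symmetry.

A \emph{spatial atom} is a points-to atom $x\mapsto(t_1,\dots,t_k)$ or a well-sorted predicate atom $p(x,t_2,\dots,t_n)$. The variable $x$ has sort $\loc$ and is the \emph{root} of the atom. A \emph{spatial formula} is a $*$-conjunction of spatial atoms, written $\emp$ if it is empty. A \emph{symbolic heap} $\phi\sw\xi$ is the conjunction of a spatial formula and a pure formula. All inductive rules have the form
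\begin{equation}\label{eq:rule}
p(x_1,\dots,x_n)\Leftarrow(x_1\mapsto(y_1,\dots,y_k)*\alpha_1*\dots*\alpha_m)\sw\xi ,
\end{equation}
where the \emph{parameters} $x_i$ are distinct variables, the $y_i$ are terms, and the $\alpha_j$ are predicate atoms. The atom $p(\bar x)$ is the \emph{head} of the rule and $\bar y$ is its \emph{record}. The variables that are not parameters are \emph{existential}.

A \emph{sequent} $\lambda\vdash^V_{\mathfrak R}\gamma$ consists of two symbolic heaps, a finite multiset $V$ of location variables and a finite set $\mathfrak R$ of rules. We omit $\mathfrak R$, and also $V$ if it is empty. Throughout, $\phi$ is the spatial part of $\lambda$, and $\gamma=\psi\sw\zeta$. The variables of $\lambda$, $\gamma$ and $V$ are called \emph{free}.

\subsection{Semantics}

The sorts denote disjoint countably infinite sets, and the constants denote fixed distinct elements. A \emph{store} $\st$ is a sort-preserving valuation of the terms that respects the constants. A \emph{heap} $\hp$ is a finite partial function from locations to tuples of elements. The components of $\hp(\ell)$ are \emph{stored at} $\ell$.

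Pure formulas are evaluated in the store. A structure $(\st,\hp)$ satisfies $\emp$ if $\hp$ is empty, and $x\mapsto\bar t$ if $\hp$ has domain $\{\st(x)\}$ and $\hp(\st(x))=\st(\bar t)$. It satisfies $\phi_1*\phi_2$ if $\hp$ is a disjoint union of heaps satisfying $\phi_1$ and $\phi_2$. Predicates have the least interpretation closed under the rules, where existential variables are quantified in the body.

A \emph{counter-model} of $\lambda\vdash^V\gamma$ is a structure that satisfies $\lambda$, falsifies $\gamma$, and maps the members of the multiset $V$ to pairwise distinct locations outside $\dom(\hp)$. The sequent is \emph{valid} if it has no counter-model. Equations in $\lambda$ can be eliminated by substitution, and an equation between distinct constants makes the sequent valid. We therefore assume that $\lambda$ contains no equation.

\subsection{Well-Owned Sequents}

Each predicate $p$ is given with a set $\own(p)$ of positions of sort $\loc$, such that $1\in\own(p)$. We put $\own(p(\bar t))=\{t_i\mid i\in\own(p)\}$ and $\own(x\mapsto\bar t)=\{x\}$. This notation extends by union to spatial formulas and to sets of atoms. For a rule \eqref{eq:rule}, let
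\begin{align*}
L&=\own(p(\bar x))\cup\{\text{existential variables of sort }\loc\},\\
N&=\{x_1\}\cup\{x_i\mid x_1\approx x_i\text{ occurs in }\xi\}.
\end{align*}
The \emph{blocks} of the rule are $N,\own(\alpha_1),\dots,\own(\alpha_m)$. Thus $L$ contains the variables that the rule has to allocate, and the blocks say where they are allocated.

\begin{definition}
A rule \eqref{eq:rule} is a \emph{left rule} if:
\begin{itemize}
\item[(L1)] its blocks are pairwise disjoint and their union is $L$;
\item[(L2)] the root of each $\alpha_j$ occurs in $\bar y$;
\item[(L3)] every equation in $\xi$ has the form $x_1\approx x_i$, and every disequation of sort $\loc$ in $\xi$ has at least one side in $L$.
\end{itemize}
It is a \emph{right rule} if:
\begin{itemize}
\item[(R1)] every variable of $L$ belongs to a block;
\item[(R2)] every existential variable occurs in $\bar y$;
\item[(R3)] every disequation in $\xi$ has sort $\loc$.
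\end{itemize}
A set of rules is \emph{deterministic} if, for any two distinct rules for the same predicate, renamed apart, the formula $\bar x\approx\bar x'\wedge\bar y\approx\bar y'\wedge\xi\wedge\xi'$ is unsatisfiable. Tuples of different lengths or sorts are never equal.
\end{definition}

\begin{definition}\label{def:class}
A sequent is \emph{well-owned} if the predicates on which $\lambda$ depends, directly or through rules, are defined by left rules, and those on which $\gamma$ depends are defined by a deterministic set of right rules. A variable is \emph{hidden} if it occurs in $\psi$, is not in $\own(\psi)$, and belongs to $\own(\alpha)$ for an atom $\alpha$ of $\phi$ with $|\own(\alpha)|\ge2$.
\end{definition}

\begin{example}
With $\own(\fwd)=\own(\bwd)=\{1,3\}$, the sequent \eqref{eq:example} is well-owned and has no hidden variable. With $\own(\tll)=\{1,2\}$, the rules of $\tll$ are left rules. If $\own(q)=\{1\}$, then $z$ is hidden in $\fwd(x,y,z,u)\vdash q(x,z)$.
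\end{example}

\begin{proposition}\label{prop:incl}
Every sequent over a $\loc$-deterministic set of $\mathtt P$-rules is well-owned and has no hidden variable, for the choice $\own(p)=\{1\}$.
\end{proposition}
\begin{proof}
By the definitions of \cite{EP25}, such a set is deterministic, and its rules have the form \eqref{eq:rule} and satisfy (R2) and (R3). The roots of the $\alpha_j$ enumerate the existential location variables without repetition, and $\xi$ consists of disequations that each involve an existential variable. This gives (L1)--(L3) and (R1). No atom owns two variables, so no variable is hidden.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

It is shown in \cite[Section~3]{EP25} that entailment for $\mathtt P$-rules is \textsc{ExpTime}-hard without determinism, \textsc{PSpace}-hard for deterministic rules of unbounded arity, and co-NP-hard for deterministic rules of bounded arity with data disequations. This is why we bound the arity, and keep determinism and (R3) in the consequent. We now consider hidden variables and the conditions on left rules.

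\begin{proposition}\label{prop:hidden}
If the number of hidden variables is unbounded, then validity is co-NP-hard for well-owned sequents with predicates of arity at most $7$.
\end{proposition}
\begin{proof}
Satisfiability is NP-complete for CNF formulas in which each variable occurs at most three times \cite{Tov84}. Let $\Phi$ be such a formula, over $X_1,\dots,X_n$. List the occurrences of variables clause by clause, and append dummy occurrences so that each variable appears exactly three times. Use the following rules, where $b$ ranges over two constants $0,1$:
\[
\begin{array}{l}
\mathtt{bit}_b(y,z)\Leftarrow y\mapsto(b,z),\\
\mathtt{var}(x,y_1,y_2,y_3,z_1,z_2,z_3)\Leftarrow x\mapsto(b,y_1,y_2,y_3)\\
\hspace{4cm}{}*\mathtt{bit}_b(y_1,z_1)*\mathtt{bit}_b(y_2,z_2)*\mathtt{bit}_b(y_3,z_3).
\end{array}
\]
Let $\own(\mathtt{var})=\{1,2,3,4\}$, and let all other predicates own only their root. The formula $\lambda$ consists of $u_{3n+1}\mapsto()$ and, for each $X_i$ occurring at positions $j,k,l$ of the list, the atom $\mathtt{var}(x_i,u_j,u_k,u_l,u_{j+1},u_{k+1},u_{l+1})$. Its models encode the truth assignments, and the list starting at $u_1$ carries the values of the occurrences.

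A deterministic word automaton with $O(n)$ states can read these values and accept iff some clause is false. Let $\delta$ be its transition function and $s_0$ its initial state. Add the rules
\[
\begin{array}{l}
\mathtt{hd}(x,y_1,y_2,y_3)\Leftarrow x\mapsto(b,y_1,y_2,y_3),\\
q_s(y)\Leftarrow y\mapsto(b,z)*q_{\delta(s,b)}(z),\qquad
q_s(y)\Leftarrow y\mapsto()\quad\text{if $s$ is accepting}.
\end{array}
\]
Let $\gamma$ consist of $q_{s_0}(u_1)$ and the atoms $\mathtt{hd}(x_i,u_j,u_k,u_l)$. Then $\lambda\vdash\gamma$ is well-owned, and it is valid iff every assignment falsifies $\Phi$.
\end{proof}

\begin{proposition}
If any one of (L1), (L2) and (L3) is dropped, then validity is co-NP-hard, even with arity at most $7$ and no hidden variable.
\end{proposition}
\begin{proof}
For (L2), modify the previous reduction by deleting $y_1,y_2,y_3$ from the records of $\mathtt{var}$ and $\mathtt{hd}$ and from the parameters of $\mathtt{hd}$. The consequent then owns all its variables.

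For the other conditions it suffices to show that satisfiability of $\lambda$ is NP-hard. Indeed, if $\phi\neq\emp$, then $\lambda\vdash\emp$ is valid iff $\lambda$ is unsatisfiable. Let $e(x)\Leftarrow x\mapsto()$. Predicates own only their root unless stated otherwise.

For (L1), use three-dimensional matching on $X\times Y\times Z$, which remains NP-complete when each element lies in at most three triples \cite{GJ79}. We may assume that each element lies in some triple. For $i=1,2,3$, take the rule
\[
p(x,y_1,z_1,y_2,z_2,y_3,z_3)\Leftarrow x\mapsto(y_i,z_i)*e(y_i)*e(z_i).
\]
For each $x\in X$, write a $p$-atom listing the triples of $x$, with repetitions if necessary. The $*$-conjunction of these atoms is satisfiable iff a perfect matching exists.

For (L3), reduce from 3-SAT. Let $\own(r)=\{1,2,3\}$, and take the rules
\[
\begin{array}{l}
r(x,y,z)\Leftarrow(x\mapsto(z)*e(z))\sw x\approx y,\qquad
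r(x,y,z)\Leftarrow(x\mapsto(y)*e(y))\sw x\approx z,\\
\mathtt{cl}(w,u_1,v_1,u_2,v_2,u_3,v_3)\Leftarrow w\mapsto()\sw u_i\not\approx v_i\qquad(i=1,2,3).
\end{array}
\]
An atom $r(x,y,z)$ makes exactly one of $x\not\approx y$ and $x\not\approx z$ true, and either choice is possible. Use one such atom for the two literals of each propositional variable, and one $\mathtt{cl}$-atom with a fresh root for each clause.
\end{proof}

\section{Decision Procedure}\label{sec:proc}

From now on we consider a well-owned sequent with predicates of arity at most $\kappa\ge2$ and with at most $\eta$ hidden variables. The word ``polynomial'' refers to fixed $\kappa$ and $\eta$. By duplicating predicates, we assume that $\lambda$ and $\gamma$ depend on disjoint sets of predicates.

\subsection{Some Basic Properties of Right Rules}

We first describe how $\gamma$ is evaluated in a structure $(\st,\hp)$.

\begin{definition}
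There are three kinds of \emph{calls}.
\begin{itemize}
\item The \emph{start call} $\star$ visits no location. It is \emph{stuck} if $\st$ falsifies $\zeta$. Otherwise it has one child for each atom of $\psi$: the atom itself if it is a points-to atom, and $q(\st(\bar t))$ if it is $q(\bar t)$.
\item A \emph{points-to call} is an atom $x\mapsto\bar t$ of $\psi$. It \emph{visits} $\st(x)$, has no child, and is stuck unless $\hp(\st(x))=\st(\bar t)$.
\item A \emph{predicate call} is an expression $q(\bar d)$, where $\gamma$ depends on $q$ and $\bar d$ is a tuple of elements. It visits $d_1$. A rule \eqref{eq:rule} for $q$ \emph{applies} if some store $\mu$ satisfies $\xi$, $\mu(\bar x)=\bar d$ and $\mu(\bar y)=\hp(d_1)$. The children of the call are then $\mu(\alpha_1),\dots,\mu(\alpha_m)$. The call is stuck if no rule applies.
\end{itemize}
The \emph{run} of a call is the tree formed by the call and its descendants. It is \emph{complete} if it is finite and contains no stuck call.
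\end{definition}

Runs are well defined: by determinism at most one rule applies, and by (R2) the values of its variables are unique. A call that visits a location outside $\dom(\hp)$ is stuck.

\begin{lemma}\label{lem:run}
A structure $(\st,\hp)$ satisfies $\gamma$ iff the run of $\star$ is complete and visits each location of $\dom(\hp)$ exactly once.
\end{lemma}
\begin{proof}
For $\hp'\subseteq\hp$, we claim that $q(\bar d)$ holds in $\hp'$ iff its run in $\hp$ is complete, visits each location of $\dom(\hp')$ once, and visits no other location. Indeed, $q(\bar d)$ holds in $\hp'$ iff $d_1\in\dom(\hp')$, some rule applies, and the rest of $\hp'$ splits into parts satisfying the resulting children. The applicable rule is unique, so the claim follows by induction on $|\dom(\hp')|$. It remains to apply the claim to the atoms of $\psi$.
\end{proof}

The next lemma says how the locations visited by a run are linked to the rest of the heap.

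\begin{lemma}\label{lem:boundary}
Let $a=q(\bar d)$ be a call with a complete run, and let $F$ be the set of locations visited in this run.
\begin{enumerate}
\item The value of every location variable of a rule applied in the run of $a$ belongs to $F\cup\bar d$. In particular, so does every location stored at an element of $F$.
\item Suppose that $(\st,\hp)$ satisfies $\gamma$ and that $a$ occurs in the run of $\star$. Let $\ell\in F$ be stored at a location outside $F$, or be the value of a variable of $\psi$. Then $\ell\in\bar d$, or $\ell=\st(u)$ for a variable $u$ of $\psi$ with $u\notin\own(\psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b$ be a call with a complete run. Suppose that $\ell$ is the value of a variable in the set $L$ of the rule applied at $b$, or that $b=\star$ and $\ell\in\st(\own(\psi))$. By (R1), either $b$ visits $\ell$ or it passes $\ell$ to a child at an owned position. Since the run is finite, we obtain:
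\begin{quote}
$(*)$ some downward path from $b$ ends in a call that visits $\ell$, and every predicate call after $b$ on this path has $\ell$ as an argument.
\end{quote}

For (1), start from the call at which the variable has value $\ell$. As long as the variable is a parameter, move to the parent call and to the variable passed for that parameter. Either we reach a parameter of $a$, so that $\ell\in\bar d$, or we reach an existential variable within the run of $a$, so that $\ell\in F$ by $(*)$.

For (2), suppose that the second alternative fails. If $\ell$ is the value of a variable of $\psi$, then this variable is in $\own(\psi)$, and we take $b=\star$. Otherwise $\ell$ is stored at a location visited by a predicate call outside the run of $a$. Moving upwards as before, we reach a call $b$, also outside the run of $a$, at which $\ell$ is the value of an existential variable. In both cases $(*)$ applies to $b$. The only call that visits $\ell$ lies in the run of $a$. Hence the path goes through $a$, and $\ell\in\bar d$.
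\end{proof}

\subsection{A Restricted Class of Models}

We now show that it suffices to consider models in which terms are equal only if the rules force them to be.

An \emph{unfolding tree} $T$ is a finite tree whose root is labeled by $\lambda$ and whose other nodes are labeled by rule instances. The \emph{slots} of a node are the predicate atoms of $\lambda$, or of the body of the instance. Each slot has exactly one child, whose head is that atom. The existential variables of each instance are fresh and distinct, and are \emph{born} at its node. Free variables are born at the root. All free variables and all constants are regarded as occurring in the root.

The blocks of a non-root node are the instances of the blocks of its rule. The blocks of the root are the sets $\own(\alpha)$ for the atoms $\alpha$ of $\phi$. A block is \emph{terminal} if it corresponds to a points-to atom rather than to a slot. The tree is \emph{proper} if the blocks of each node are pairwise disjoint. A variable of $T$ is \emph{owned} if it belongs to $\own(\phi)$ or is a location variable that is not free.

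Let $T$ be proper. By (L1), only owned variables occur in blocks. Furthermore, the nodes having an owned variable $v$ in one of their blocks form a downward path, the \emph{path of $v$}. It starts where $v$ is born and ends at a node where $v$ lies in a terminal block. We call this node the \emph{home} of $v$, and write $\val_T(v)$ for the root of the points-to atom of that block. For every other term, $\val_T(t)=t$.

A \emph{solution} of $T$ is a store $\nu$ that satisfies all the pure formulas in $T$ and gives distinct values to the roots of distinct points-to atoms. These atoms then define a heap $\hp_{T,\nu}$. The models of $\lambda$ are exactly the structures $(\nu,\hp_{T,\nu})$, up to the values of non-free variables. A tree that has a solution is proper, because by (L1) a variable in two blocks of a node would be allocated twice. Under a solution, two owned variables have the same value iff they have the same image under $\val_T$.

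We identify terms with distinct elements of their sorts, each constant being identified with its value. Then $\val_T$ is a store.

\begin{definition}
If $T$ is proper and $\val_T$ is a solution of $T$, we write $\hp_T$ for the resulting heap and call $(\val_T,\hp_T)$ a \emph{canonical model}. A sequent is \emph{canonically valid} if all its canonical models satisfy $\gamma$.

A well-owned sequent is \emph{normal} if the blocks of $\lambda$ are pairwise disjoint and if, in $\lambda$ and in the rules on which it depends, there is no disequation and the arguments of each predicate atom are distinct variables.
\end{definition}

Every unfolding tree of a normal sequent is proper and defines a canonical model. To reduce to this case, we first bound the amount of aliasing that a counter-model needs.

Let $\nu$ be a solution of $T$, and let $D$ be the set of variables of $T$ that are not owned. For $u\in D$, choose pairwise distinct elements $u^\circ$ of the appropriate sorts, different from the values under $\nu$ of all the terms of $T$. For $S\subseteq D$, let $\nu_S$ map each $u\in D\setminus S$ to $u^\circ$ and agree with $\nu$ elsewhere. The equations of $T$ involve only owned variables, and $\nu_S$ separates all the terms of $T$ that $\nu$ separates. Hence $\nu_S$ is a solution.

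Put $M_S=(\nu_S,\hp_{T,\nu_S})$. All these heaps have the same domain, and $M_D$ is the original model. If $M_D$ meets the condition on $V$, then so does every $M_S$. We call $S$ \emph{small} if it consists of at most $\kappa$ free variables.

\begin{lemma}\label{lem:alias}
If $M_S$ satisfies $\gamma$ for every small $S$, then $M_D$ satisfies $\gamma$.
\end{lemma}
\begin{proof}
Each literal of $\zeta$ has at most two variables, so it has the same truth value in $M_D$ as in some $M_S$ with $S$ small. Thus $M_D$ satisfies $\zeta$.

Let $\beta_1,\dots,\beta_m$ be the atoms of $\psi$. Let $S_j$ be the set of variables of $\beta_j$ that lie in $D$ if $\beta_j$ is a predicate atom, and let $S_j=\emptyset$ otherwise. Every $S'\subseteq S_j$ is small. By Lemma~\ref{lem:run}, the call for $\beta_j$ has a complete run in $M_{S'}$, which visits a set $F_j(S')$ of locations without repetition.

We claim that, for every $S\subseteq D$, the call for $\beta_j$ has a complete run in $M_S$ that visits $F_j(S\cap S_j)$ without repetition. Let $\pi$ map $u^\circ$ to $\nu(u)$ for $u\in S\setminus S_j$, and fix all other elements. Then $\nu_S=\pi\circ\nu_{S\cap S_j}$ on the terms of $T$. The map $\pi$ fixes the constants and the allocated locations, and it preserves equalities. This proves the claim for a points-to atom.

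If $\beta_j$ is a predicate atom, then $\pi$ also fixes the values of its arguments in $M_{S\cap S_j}$. By Lemma~\ref{lem:boundary}(1), it fixes the value of every location variable of every rule applied in the run. By (R3), it therefore preserves the disequations of these rules. Hence it maps the run in $M_{S\cap S_j}$ to the run in $M_S$, as claimed.

Fix an allocated location $c$, and let $f(S)$ be the number of indices $j$ with $c\in F_j(S\cap S_j)$. By the claim and Lemma~\ref{lem:run}, $f(S)=1$ for small $S$. As a function of the indicator vector of $S$, the function $f-1$ is a multilinear polynomial of degree at most $\kappa$, involving only the coordinates of free variables. If it were nonzero, then it would not vanish on the support of one of its monomials of least degree, and this support is small. Thus $f(D)=1$, and Lemma~\ref{lem:run} applies to $M_D$.
\end{proof}

\begin{lemma}\label{lem:normal}
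One can compute in polynomial time a set of normal sequents, with arity at most $2\kappa$ and at most $\eta+2\kappa$ hidden variables, such that the given sequent is valid iff all of them are canonically valid.
\end{lemma}
\begin{proof}
\emph{Making aliases explicit.} For each predicate $p$ on which $\lambda$ depends and each $j\le\kappa$, introduce a predicate $p^{+j}$ with $j$ additional owned parameters. Its rules are obtained from those of $p$ by distributing the new parameters among the blocks in all possible ways. A parameter $y$ assigned to the terminal block yields the equation $x_1\approx y$. Those assigned to a predicate atom are appended to its arguments, and its symbol is changed accordingly. This gives polynomially many left rules. An unfolding of $p^{+j}(\bar t,\bar y)$ is an unfolding of $p(\bar t)$ together with a choice of a node for each variable of $\bar y$.

A \emph{variant} is specified by:
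\begin{itemize}
\item disjoint sets $S_0$ and $Y$ of free variables outside $\own(\phi)$, where $|S_0|+|Y|\le\kappa$ and the variables of $Y$ have sort $\loc$;
\item a substitution $\theta$ that maps $S_0$ to free variables or constants, and fixes all other variables;
\item an assignment of each variable of $Y$ to a predicate atom of $\phi$.
\end{itemize}
Its antecedent is $\lambda\theta$, with each $p(\bar t)$ replaced by $p^{+j}(\bar t,\bar y)$, where $\bar y$ lists the variables assigned to that atom. Its consequent is $\gamma\theta$. We keep the variant only if $V\theta$ has no repetition and contains no variable owned by the new antecedent.

There are polynomially many variants. A hidden variable of a variant was already hidden, or lies in $\theta(S_0)\cup Y$, or was the only variable owned by an atom that received a variable of $Y$. This gives the bound $\eta+2\kappa$.

If a canonical model $(\st,\hp)$ of a kept variant falsifies $\gamma\theta$, then $(\st\circ\theta,\hp)$ is a counter-model of the given sequent.

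Conversely, suppose that the given sequent is not valid. By Lemma~\ref{lem:alias}, it has a counter-model $M_S$, built on a tree $T$, with $S$ small. Let $Y$ contain the variables $y\in S$ whose value is allocated at a non-root node $n_y$, and assign $y$ to the atom of $\phi$ above $n_y$. For $y\in S_0=S\setminus Y$, let $\theta(y)$ be the constant, or the root of a points-to atom of $\phi$, that has the same value as $y$, if there is one. Otherwise let $\theta(y)$ be a fixed representative of the variables of $S_0$ with that value.

Apply $\theta$ to $T$ and pass each $y\in Y$ down to $n_y$. This yields a proper unfolding tree $T'$ of the variant such that, for all terms $u,v$ of $T$,
\[
\nu_S(u)=\nu_S(v)\iff\val_{T'}(u\theta)=\val_{T'}(v\theta).
\]
Thus $\val_{T'}$ is a solution. On the terms of $T$, the structure $(\val_{T'}\circ\theta,\hp_{T'})$ is the image of $M_S$ under a permutation that preserves sorts and constants, so it is a counter-model too. Hence the variant is kept and is not canonically valid.

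\emph{Removing disequations.} We now normalize each variant. Consider, up to renaming, the pairs $(\alpha,\Delta)$ where $\alpha$ is an atom built on a predicate on which the antecedent depends, and $\Delta$ is a set of disequations between variables of $\own(\alpha)$. There are polynomially many pairs. For each of them, introduce a predicate whose parameters are the distinct variables of $\alpha$, in order of first occurrence, and which owns $\own(\alpha)$. To obtain its rules, instantiate each rule for $\alpha$, add $\Delta$, and proceed as follows.
\begin{itemize}
\item Discard the instance if its blocks are not pairwise disjoint, or if it has a disequation whose sides are identical or both lie in a terminal block.
\item Otherwise, replace each $\alpha_j$ by the new atom for $(\alpha_j,\Delta_j)$, where $\Delta_j$ contains the disequations with both sides in $\own(\alpha_j)$. Then delete all disequations and all trivial equations.
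\end{itemize}
Treat the antecedent in the same way, and drop the variant if the antecedent is discarded. The result is a normal sequent with the same hidden variables.

It remains to check that the canonical models are unchanged. In a proper tree, let $u\not\approx v$ be a disequation between distinct terms at a node $n$, and suppose that $\val_T(u)=\val_T(v)$. Then $u$ and $v$ lie in the same terminal block, at some node $n'$. This node belongs to the subtree of $n$: this is trivial if $n$ is the root, and follows from (L3) otherwise. Both variables are born at or above $n$, so both paths go through $n$, and $u$ and $v$ lie in the same block of $n$.

Consequently, the disequations that are deleted without being passed down are true under $\val_T$, while those that cause an instance to be discarded are false. The new unfolding trees therefore correspond exactly to the old proper trees $T$ for which $\val_T$ is a solution, and they define the same canonical models.
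\end{proof}

From here until Theorem~\ref{thm:main}, the sequent is normal, $\kappa$ and $\eta$ denote its bounds, and we decide canonical validity. We assume that $\phi\ne\emp$, since otherwise there is a single canonical model, which can be tested directly. Runs ``in $T$'' are runs in $(\val_T,\hp_T)$. Each location in $\dom(\hp_T)$ is an owned variable, and its home is the node that allocates it.

\subsection{Skeletons}

\begin{definition}
Let $K$ be a set of nodes of an unfolding tree $T$ that contains the root. The \emph{skeleton} $\sigma=T|K$ consists of the nodes of $K$ with their labels. Each non-root node \emph{hangs from} the slot, in its nearest proper ancestor in $K$, below which it lies. We call $T$ a \emph{realization} of $\sigma$.

For a slot $g$ of $\sigma$, the \emph{gap} of $T$ at $g$ is the set of nodes outside $K$ that are reached by descending from $g$ without meeting $K$. We write $B_g$ for the set of heads of the nodes hanging from $g$, and $\newv(g)$ for the set of variables occurring in $B_g$ but not in the atom $g$. Finally,
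\[
H_g=\bigl(\own(g)\cup\{v\in\newv(g)\mid v\text{ has sort }\loc\}\bigr)\setminus\own(B_g).
\]
\end{definition}

Each gap is empty or connected, and the gaps partition the nodes outside $K$. The next lemma shows that they can be filled independently.

\begin{lemma}\label{lem:graft}
Let $\sigma$ be a skeleton.
\begin{enumerate}
\item In every realization, the variables of $\sigma$ born in the gap at $g$ are those of $\newv(g)$, and the variables of $\sigma$ whose home lies in this gap are those of $H_g$.
\item Let a realization $T_g$ be given for each slot $g$. After renaming the variables outside $\sigma$, there is a realization whose gap at each $g$ is that of $T_g$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a variable occurs at a node $n$, then it is born at $n$ or above, and it occurs in the head of every node after its birth node on the way to $n$. This gives the assertion about $\newv(g)$. The path of an owned variable ends in the gap iff it goes through $g$ or starts in the gap, and does not enter a node hanging from $g$. This gives the assertion about $H_g$.

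For (2), a variable outside $\sigma$ occurs in only one gap, so these variables can be renamed apart. Insert the chosen gaps into $\sigma$. Heads and slots match by construction, and by (1) each variable is born exactly once. The result is thus an unfolding tree.
\end{proof}

The \emph{profile} of a realization $T$ at $g$ is the skeleton of $T$ on $K$ and the homes of the variables of $H_g$, up to renaming of the variables outside $\sigma$. It depends only on the gap at $g$. Let $\Omega_g$ be the set of profiles at $g$ of all realizations, and let
\[
\Omega(\sigma)=\prod_{g}\Omega_g .
\]
Each realization $T$ determines a tuple $\omega(T)\in\Omega(\sigma)$. By Lemma~\ref{lem:graft}(2), every tuple is obtained in this way. A \emph{box} is a subset of $\Omega(\sigma)$ that is empty or is a product of subsets of the $\Omega_g$.

\subsection{States}

We follow the run of the consequent while keeping track of one marked location $c$, whose visits will be counted.

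\begin{definition}
A \emph{view} of $T$ is a triple $(a,\bar n,c)$, where $a$ is a call, $c\in\dom(\hp_T)$, and $\bar n$ is a tuple of nodes called \emph{anchors}. The call $\star$ has no anchor, and a points-to call has one anchor, for its root. A call $q(\bar d)$ has one anchor for each $d_i$, which must be a term of $T$ with $\val_T(d_i)=d_i$. The anchor of a location variable is its home if it is owned, and the root of $T$ otherwise. The anchor of a data term is some node in which it occurs.

Let $K$ consist of the root, the anchors, the home of $c$, and the homes of the hidden variables. The \emph{state} of the view is $(T|K,a,\bar n,c)$, up to renaming of non-free variables.
\end{definition}

These conditions can be read from $T|K$. Hence $(a,\bar n,c)$ is a view of every realization of $T|K$, with the same state.

If $a$ is not stuck, then each of its children receives a view with the same $c$. Only the anchors of data arguments remain to be specified. If $a=\star$, they are the root. Otherwise, consider the term that gives the argument in the applied rule. For a constant we take the root, for a parameter $x_j$ we take $n_j$, and for an existential variable we take $n_1$, where its value occurs by (R2).

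\begin{example}
When $\bwd$ traverses a list produced by $\fwd$, a state retains the nodes that allocate the arguments of the current call and the marked location. The gaps are the stretches of the list between these nodes, and their lengths are not recorded.
\end{example}

The \emph{cases} of a state are the rules for $q$ if its call is $q(\bar d)$. Any other state has a single case, which applies when its call is not stuck.

\begin{lemma}\label{lem:box}
Let $\tau$ be a state with skeleton $\sigma$, and let $\rho$ be a case of $\tau$.
\begin{enumerate}
\item There is a box $G_\rho$ such that $\rho$ applies in a realization $T$ iff $\omega(T)\in G_\rho$. The boxes of distinct cases are disjoint.
\item For each child position $i$ of $\rho$, the slots whose gaps contain an anchor of the $i$-th child form a set $J_{\rho,i}$ of size at most $\kappa$ that does not depend on $T$. When $\rho$ applies, the state of this child depends only on the coordinates of $\omega(T)$ in $J_{\rho,i}$.
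\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that the call is not $\star$. If the location that it visits is not owned, then it is always stuck. Otherwise this location is the root of a points-to atom of $\sigma$, with some record $\bar t$.

A rule \eqref{eq:rule} can apply only if $\bar y$ and $\bar t$ have the same length and sorts. In that case, replace its parameters by the arguments of the call, and each existential variable by the term of $\bar t$ at its first position in $\bar y$. The rule applies iff $\val_T$ satisfies the resulting instance of $\xi\wedge\bar y\approx\bar t$. For a points-to call $x\mapsto\bar y$, the condition is $\bar y\approx\bar t$. For $\star$, it is $\zeta$.

In all cases, the condition is a conjunction of equations and disequations between terms of $\sigma$. Two distinct terms have the same value iff they lie in the same terminal block. If both belong to one set $H_g$, this is decided by the profile at $g$. Otherwise it is decided by $\sigma$, by Lemma~\ref{lem:graft}(1). Each literal thus constrains at most one coordinate, so the condition defines a box. Disjointness follows from determinism.

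For (2), the anchors of the child are nodes of $\sigma$ or homes of fixed variables of $\sigma$. By Lemma~\ref{lem:graft}(1), the gaps that contain them do not depend on $T$. The profiles at these gaps determine a skeleton that contains $\sigma$ and these homes. The arguments of the child can be read from it, and the skeleton of the child is obtained from it by deleting nodes.
\end{proof}

For $\omega\in G_\rho$, we write $\tau_i(\omega)$ for the state of the $i$-th child.

\subsection{The Procedure}

Write $\tau\to\tau'$ if $\tau'=\tau_i(\omega)$ for some $i$ and $\omega$. A state is \emph{initial} if its call is $\star$, and \emph{reachable} if it can be reached from an initial state along $\to$. Let $E(\tau)=1$ if the call of $\tau$ visits the marked location, and $E(\tau)=0$ otherwise. Let $W(\tau)=1$ if $\tau\to^*\tau'$ for some $\tau'$ with $E(\tau')=1$, and $W(\tau)=0$ otherwise.

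\begin{definition}
The procedure \emph{accepts} if the following conditions hold.
\begin{itemize}
\item[(A1)] $W(\tau)=1$ for every initial state $\tau$.
\item[(A2)] For every reachable state, with skeleton $\sigma$, the boxes $G_\rho$ cover $\Omega(\sigma)$.
\item[(A3)] For every reachable state $\tau$, every case $\rho$ and every $\omega\in G_\rho$,
\[
W(\tau)=E(\tau)+\sum_i W(\tau_i(\omega)).
\]
\end{itemize}
\end{definition}

The set $\Omega(\sigma)$ may be exponentially large. Lemma~\ref{lem:time} shows that these conditions can be tested without enumerating it.

\section{Properties of the Decision Procedure}\label{sec:prop}

\subsection{Soundness}

\begin{theorem}\label{thm:sound}
If the procedure accepts a normal sequent, then this sequent is canonically valid.
\end{theorem}
\begin{proof}
Let $T$ be an unfolding tree, and let $c$ belong to the nonempty set $\dom(\hp_T)$. Starting from $(\star,(),c)$, every call in the run of $\star$ receives a view with a reachable state. By (A2), no call is stuck. Let $v_j$ be the number of calls of depth less than $j$ that visit $c$, and let $w_j$ be the sum of $W$ over the states of the calls of depth $j$. By (A1), (A3) and induction, $v_j+w_j=1$ for all $j$.

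Hence each location is visited at most once. Every call other than $\star$ visits a location of $\dom(\hp_T)$, so the run is finite. For large $j$ we then have $w_j=0$ and $v_j=1$. Thus each location is visited exactly once, and Lemma~\ref{lem:run} applies.
\end{proof}

\subsection{Completeness}

A path along $\to$ may use a different unfolding tree at each step, so it need not describe a real run. We show that canonical validity prevents this from creating spurious states. A view is \emph{actual} if it is obtained from a view $(\star,(),c)$ by repeatedly taking children in one tree. A state is actual if it is the state of an actual view.

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that the sequent is canonically valid. Let $(a,\bar n,c)$ be an actual view of $T$, with skeleton $\sigma=T|K$, and let $T'$ be any realization of $\sigma$. Then:
\begin{enumerate}
\item the run of $a$ in $T'$ is complete, and visits $c$ as many times as the run of $a$ in $T$;
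\item the children of the view $(a,\bar n,c)$ of $T'$ have actual states.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a$ is $\star$ or a points-to call, then the view is also actual in $T'$. By Lemma~\ref{lem:run}, its run is complete in both trees. The number of visits to $c$ is $1$ for $\star$, and is determined by the state for a points-to call.

Now let $a=q(\bar d)$. Let $F$ be the set of locations visited by its run in $T$, and let $O=\dom(\hp_T)\setminus F$. We use the following fact.
\begin{quote}
$(\dagger)$ If $\ell\in F$ is stored at a location of $O$ or is the value of a variable of $\psi$, then the home of $\ell$ is in $K$, or is a child of the root whose head owns only $\ell$.
\end{quote}
To prove it, apply Lemma~\ref{lem:boundary}(2). If $\ell\in\bar d$, then its home is an anchor. Otherwise $\ell=\val_T(u)$ for a variable $u$ of $\psi$ outside $\own(\psi)$. As $\ell$ is allocated, $u\in\own(\alpha)$ for an atom $\alpha$ of $\phi$. If $|\own(\alpha)|\ge2$, then $u$ is hidden, and its home is in $K$. If not, then $u=\ell$ is the root of $\alpha$, and its home is the root of $T$ or the child at $\alpha$.

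\smallskip
\emph{Step 1: the locations allocated in a gap of $T$ are all in $F$ or all in $O$.}
Let $n'$ be a child of $n$, both in the same gap, and let $\ell'$ and $\ell$ be the locations that they allocate. By (L2), $\ell'$ is stored at $\ell$. Since $n'\notin K$, we have $\ell'\notin\bar d$. Thus $\ell\in F$ implies $\ell'\in F$, by Lemma~\ref{lem:boundary}(1). The node $n'$ is not a child of the root either, so $\ell\in O$ implies $\ell'\in O$, by $(\dagger)$. As gaps are connected, the assertion follows.

Let $Z$ be the set of slots whose gaps in $T$ allocate a location of $F$. By Lemma~\ref{lem:graft}(2), there is a realization $T''$ that has the gaps of $T'$ at the slots of $Z$, and those of $T$ elsewhere. Let $A$ consist of the nodes of $\sigma$ and of the gaps of $T''$ outside $Z$. Let $A'$ consist of the nodes of $\sigma$ and of the gaps of $T''$ in $Z$. Then $T''$ shares $A$ with $T$, and shares $A'$ with $T'$.

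If a shared node is the home of a variable in one tree, then its label shows that it is the home of that variable in the other tree, with the same value. Terms that are not owned have the same value in all trees.

\smallskip
\emph{Step 2: the view is actual in $T''$.}
The locations of $O$ are allocated in $A$. Let $v$ be a term that occurs in $\psi$ or in the record of a points-to atom with root in $O$. We show that $\val_T(v)=\val_{T''}(v)$. This is immediate unless the home of $v$ in $T$ lies in a gap of $Z$. In that case $\val_T(v)\in F$, so by $(\dagger)$ the home of $v$ is a child of the root whose head owns a single variable. The terminal block of a non-root node is included in the set owned by its head. Hence $v$ is that variable. It is the root of an atom of $\phi$, so its value is $v$ in every tree.

It follows that $\hp_T$ and $\hp_{T''}$ agree on $O$, and that the two stores agree on $\psi$. The call $\star$ is not stuck in $T''$, by canonical validity. In $T$, the calls outside the run of $a$ visit exactly the locations of $O$. By induction on depth, the run of $\star$ in $T''$ contains the same calls at the same positions, as well as $a$, and differs only below $a$.

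The anchors of $a$ are also unchanged. Those of locations are determined by $\sigma$. Those of data are obtained through the same rule applications, and are the root or homes of locations of $O$. Hence $(a,\bar n,c)$ is actual in $T''$.

By canonical validity and Lemma~\ref{lem:run}, the run of $a$ in $T''$ is complete. It visits each location of
\[
F''=\dom(\hp_{T''})\setminus O
\]
once, and no other location. By Step~1, the locations of $F''$ are allocated in $A'$. Since $c$ is allocated in $\sigma$, we have $c\in F''$ iff $c\notin O$ iff $c\in F$.

\smallskip
\emph{Step 3: the call behaves in $T'$ as in $T''$.}
Let $v$ be an owned variable in the record of a points-to atom with root in $F''$. By Lemma~\ref{lem:boundary}(1), $\val_{T''}(v)\in F''\cup\bar d$. The home of $v$ in $T''$ is therefore in $A'$, and $\val_{T'}(v)=\val_{T''}(v)$. Thus $\hp_{T'}$ and $\hp_{T''}$ agree on $F''$, and the run of $a$ is the same in both trees. This proves (1).

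In particular, the same rule $\rho$ applies to $a$ in $T'$ and in $T''$. In $T''$, the location arguments of its children lie in $F''\cup\bar d$, and their data anchors lie in $\sigma$. All their anchors are therefore in $A'$, that is, $J_{\rho,i}\subseteq Z$ for all $i$. The two trees have the same profiles at the slots of $Z$. By Lemma~\ref{lem:box}(2), the children have the same states in both trees. These states are actual by Step~2, which proves (2).
\end{proof}

\begin{theorem}\label{thm:complete}
If a normal sequent is canonically valid, then the procedure accepts it.
\end{theorem}
\begin{proof}
Initial states are actual. By Lemma~\ref{lem:exchange}(2), all reachable states are actual. Every tuple of profiles is realized, so Lemma~\ref{lem:exchange}(1) gives (A2).

For an actual state $\tau$, let $C(\tau)$ be the number of visits to the marked location in the run of its call. By Lemmas~\ref{lem:exchange}(1) and~\ref{lem:run}, this number does not depend on the realization, belongs to $\{0,1\}$, and equals $1$ for initial states. Counting visits in a realization of $\omega$ gives
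\[
C(\tau)=E(\tau)+\sum_i C(\tau_i(\omega)).
\]
It remains to show that $W=C$ on actual states. If $C(\tau)=1$, then following the run down to the call that visits the marked location shows that $W(\tau)=1$. Conversely, the equation shows that $C\ge E$ and that $C$ does not increase along $\to$. Hence $W(\tau)=1$ implies $C(\tau)=1$. This gives (A1) and (A3).
\end{proof}

\subsection{Termination and Complexity}

\begin{lemma}\label{lem:enum}
For fixed $\kappa$ and $r$, the skeletons with at most $r$ non-root nodes can be listed in polynomial time, up to renaming of non-free variables.
\end{lemma}
\begin{proof}
Call a pair $(\alpha,B)$ a \emph{context} if $B$ is a set of at most $r$ predicate atoms, and $\alpha$ can be unfolded in zero or more steps, with fresh existential variables, into a formula whose predicate atoms are exactly those of $B$. Such a pair contains at most $\kappa(r+1)$ variables, so there are polynomially many possible pairs up to renaming.

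By induction on unfoldings, the contexts form the least set that contains the pairs $(\alpha,\{\alpha\})$ and is closed under the following inference. Take a rule instance with head $\alpha$ and slots $\alpha_1,\dots,\alpha_m$, and a partition of $B$ into possibly empty sets $B_1,\dots,B_m$. Let $X_j$ be the set of variables of $B_j$ that do not occur in $\alpha_j$. If every $(\alpha_j,B_j)$ is a context, and the $X_j$ are disjoint from each other and from the variables of the instance, then $(\alpha,B)$ is a context.

For a given pair and a given rule there are at most $(m+1)^r$ partitions. There are also polynomially many relevant instances, since it only matters which existential variable, if any, is identified with each of the at most $\kappa r$ variables of $B$. Hence the contexts can be computed by a fixpoint iteration in polynomial time.

A candidate skeleton consists of the root and at most $r$ rule instances, arranged in a tree by hanging each instance from a slot. Up to renaming, it is determined by the rules, the slots, and the arguments of the heads. There are at most $\kappa r$ such arguments. Each is a free variable, an existential variable of one of the instances, or one of $\kappa r$ further variables. There are thus polynomially many candidates.

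A candidate is a skeleton iff:
\begin{itemize}
\item $(g,B_g)$ is a context for each slot $g$; and
\item the set of free variables, the sets of existential variables of the instances, and the sets $\newv(g)$ are pairwise disjoint.
\end{itemize}
Necessity follows from Lemma~\ref{lem:graft}(1). For sufficiency, fill each slot with an unfolding that witnesses its context, using fresh names for the variables outside the candidate. Both conditions can be tested in polynomial time. Finally, equality up to renaming is tested by trying the at most $r!$ bijections between non-root nodes, each of which determines the renaming.
\end{proof}

\begin{lemma}\label{lem:time}
For fixed $\kappa$ and $\eta$, conditions (A1)--(A3) can be tested in polynomial time.
\end{lemma}
\begin{proof}
The skeleton of a state has at most $r=\kappa+\eta+1$ non-root nodes. Given the skeleton, there are polynomially many choices for the call, the anchors and the marked location, and the conditions on them are read from the labels. By Lemma~\ref{lem:enum}, all states can be listed in polynomial time.

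Fix a state $\tau$ with skeleton $\sigma$. Since $|H_g|\le\kappa(r+1)$, a profile has at most $r+\kappa(r+1)$ non-root nodes. We compute $\Omega_g$ by listing the skeletons of this size, trying all identifications of a subset of their nodes with $\sigma$, and keeping those in which the other nodes are exactly the homes of the variables of $H_g$.

The proof of Lemma~\ref{lem:box} then gives the factors of each box $G_\rho$. It also gives a table of polynomial size for each function $\tau_i$ on $G_\rho$, since this function depends on at most $\kappa$ coordinates. From the tables of the nonempty boxes we obtain $\to$, the reachable states and $W$. This settles (A1).

The boxes are disjoint, so (A2) holds at $\tau$ iff
\[
\sum_\rho|G_\rho|=\prod_g|\Omega_g|.
\]
Condition (A3) holds for $\tau$ and $\rho$ iff
\[
\sum_{\omega\in G_\rho}\Bigl(W(\tau)-E(\tau)-\sum_iW(\tau_i(\omega))\Bigr)^2=0 .
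\]
Expanding the square gives polynomially many terms, each depending on at most $2\kappa$ coordinates. To sum such a term over a box, enumerate these coordinates and multiply by the sizes of the other factors. All the integers involved have polynomially many bits.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all fixed $\kappa$ and $\eta$, validity is in \textsc{PTime} for well-owned sequents with predicates of arity at most $\kappa$ and with at most $\eta$ hidden variables. The rules are part of the input, and the number of record fields is unbounded.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:normal} reduces validity to the canonical validity of polynomially many normal sequents, whose arity and number of hidden variables are bounded. By Theorems~\ref{thm:sound} and~\ref{thm:complete}, the procedure decides canonical validity. By Lemma~\ref{lem:time}, it runs in polynomial time.
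\end{proof}

By Proposition~\ref{prop:incl}, the case $\eta=0$ contains the main theorem of \cite{EP25}, and shows that its bound on record fields can be dropped. We also obtain the exact complexity when hidden variables are unrestricted.

\begin{corollary}
For every fixed $\kappa\ge7$, validity is co-NP-complete for well-owned sequents with predicates of arity at most $\kappa$.
\end{corollary}
\begin{proof}
Hardness is Proposition~\ref{prop:hidden}. The running time in Lemma~\ref{lem:normal} does not depend on $\eta$. To certify non-validity, guess one of the normal sequents, together with a skeleton $\sigma_0$ whose nodes are the root and the homes of its hidden variables. At most $2\kappa$ of these nodes lie below any one atom of the antecedent, so the test of Lemma~\ref{lem:enum} checks in polynomial time that $\sigma_0$ is a skeleton.

Now run the procedure on the states arising from realizations of $\sigma_0$. Their skeletons contain $\sigma_0$, so all the trees used in Lemma~\ref{lem:exchange} realize $\sigma_0$. The proofs of Theorems~\ref{thm:sound} and~\ref{thm:complete} therefore show that the procedure rejects iff the canonical model of some realization of $\sigma_0$ falsifies the consequent.

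States and profiles add only a bounded number of nodes to $\sigma_0$, and only a bounded number of nodes hang from each slot. To enumerate them, choose the labels and positions of the added nodes, and the slots of the boundedly many nodes of $\sigma_0$ that lie below them. There are polynomially many choices, and the tests of Lemmas~\ref{lem:enum} and~\ref{lem:time} apply with $\sigma_0$ kept fixed. The verification thus takes polynomial time.
\end{proof}

\section{Conclusion}\label{sec:conc}

Entailment is decidable in polynomial time for well-owned sequents of bounded arity with a bounded number of hidden variables. This class extends the fragment of Echenim and Peltier with predicates that allocate several parameters, with nondeterministic antecedents, and with records of any length. Unless P${}={}$NP, neither the bound on hidden variables nor any of the three conditions on left rules can be dropped.

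The degree of the polynomial depends on both bounds, and we have not tried to minimize it. We leave open whether (R2) can be weakened enough to admit trees with linked leaves in the consequent. It would also be useful to identify forms of empty base cases that preserve tractability, so as to obtain a class that also covers those of \cite{CHOPW11,CSW17}.

\end{document}
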